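# The Exact Simulation Cost of Verifying Controllers Against Adversarial Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned controllers are checked in simulation before they are trusted on hardware, and each simulation can be expensive. Ghosh et al. showed that Gaussian process confidence bounds, propagated through a logical specification, certify safety with high probability. We strengthen their certificate for arbitrary kernels. For Matérn-type kernels of any smoothness $\nu$, in any dimension $d$, we then determine the cost of certification, including the leading constant. With safety margin $\epsilon$ and error probability $\delta$, the optimal worst-case expected number of simulations is $(1+o(1))\,\kappa_{\mathcal T}^{-1}\epsilon^{-2-d/\nu}\ln(1/\delta)$. The constant $\kappa_{\mathcal T}$ is explicit, and $\epsilon$ and $\delta$ may tend to zero at any relative rate. We also give an integral formula for the cost of individual systems, which shows that evidence adds across disjunctions.

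## I. Introduction

A learned controller rarely comes with a proof of safety. The usual substitute is a simulator whose environment parameters can be set at will. One must then decide where to simulate, and when the evidence suffices to rule out every adversarial environment.

Ghosh et al. [1] model each predicate of a specification by a Gaussian process (GP). Their main theorem certifies the system once a pessimistic evaluation of the specification is positive everywhere. Its confidence width grows with the sum of all norm bounds and with the information gain of all the data. For Matérn kernels, their convergence bound is of order $\epsilon^{-2(2\nu+d)/(2\nu-d)}$, up to logarithms, and requires $\nu>d/2$. The analysis of general grey-box objectives in [2] uses similar widths. In the worst case over kernels, the information gain cannot be removed from such confidence intervals [3].

For optimizing a single Matérn function, other algorithms attain the order $\epsilon^{-2-d/\nu}$ up to logarithms [4], [5], and a lower bound of order $\epsilon^{-2-d/\nu}\ln(1/\delta)$ is known [6]. For $\nu<2$, the minimax cumulative regret is known up to constants [7]. None of these results identifies a leading constant.

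Exact constants are known in neighboring problems. As $\delta\to0$, they have been found for testing the lowest of finitely many means [8] and the value of a finite min-max tree [9]. Without adaptive sampling, optimal recovery gives exact constants for sup-norm estimation and testing [10], [11], at rates that carry an extra logarithm.

The closest work is that of Zhao [12], who builds on [13] and finds the exact constant for certified optimization of one Lipschitz function. There, $\delta\to0$ is taken before $\epsilon\to0$, and the algorithm may depend on the function. At finite confidence, the bounds of [12] match up to constants and an iterated logarithm.

This paper contributes:

- A certificate for arbitrary kernels and sampling rules that contains the one in [1] and pays only for local information gain.
- The exact worst-case cost of verification for Matérn-type kernels and every fixed specification, in the joint limit $\epsilon,\delta\to0$.
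- An instance-wise cost formula, attained by an algorithm that is told neither the system nor its margin.

The first item combines known tools. The other two are the main results.

## II. Problem Statement

A system is a vector of predicates $\mu=(\mu_1,\dots,\mu_q)$ on a set $\mathbb W$ of environments. Each $\mu_i$ lies in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$, and

$$\mu\in\mathcal F=\{f:\ \|f_i\|\le B_i\text{ for all }i\}.$$

At step $n$, a verifier chooses $x_n\in\mathbb W$ from the past and observes $y_n=\mu(x_n)+\xi_n$. The noise satisfies

$$\mathbb E[e^{\langle v,\xi_n\rangle}\mid\text{past}]\le e^{\sigma^2|v|_2^2/2}\qquad(v\in\mathbb R^q).\tag{1}$$

This holds if the $q$ measurements, listed one after another, are each conditionally $\sigma$-sub-Gaussian.

The specification is $\varphi(w)=\mathcal T(\mu(w))$, where $\mathcal T$ is a parse tree. The system is *safe* if $\varphi>0$ on $\mathbb W$, and its *margin* is $\inf\varphi$. Let $\tau$ be the number of simulations at certification, with $\tau=\infty$ if no certificate is issued. A verifier is *$\delta$-sound* if $\Pr(\tau<\infty)\le\delta$ for every unsafe $\mu\in\mathcal F$.

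We write $L=\ln(1/\delta)$. For independent $\mathcal N(0,\sigma^2\mathbf I)$ noise, the optimal cost is

$$n^*(\epsilon,\delta)=\inf_{\delta\text{-sound verifiers}}\ \sup_{\mu\in\mathcal F:\ \varphi\ge\epsilon}\mathbb E_\mu\tau .$$

## III. Background

### A. Safety Specification

Conjunction, disjunction and negation act as $\min$, $\max$ and a change of sign. Pushing negations to the leaves and distributing gives

$$\mathcal T(v)=\min_{S\in\mathcal C}\ \max_{(i,s)\in S}sv_i .$$

Each *clause* $S$ is a set of *literals* $(i,s)$ with $s=\pm1$. A predicate may occur repeatedly and with both signs. We assume that $\mathcal T$ takes some positive value.

### B. Gaussian Process

Let $\hat\mu_i$ and $\sigma_i$ be the GP posterior mean and standard deviation with noise parameter $\lambda$. With kernel matrix $\mathbf K_i$, the information gain is $I_i=\frac12\ln\det(\mathbf I+\mathbf K_i/\lambda)$.

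Our cost results use the following assumption. Put

$$p=2+d/\nu,\qquad a=d/(2\nu+d).$$

**Assumption M.** $\mathbb W=[0,1]^d$. Each $k_i$ is stationary, and its Fourier transform $\hat k_i(\omega)$ lies between two positive multiples of $(1+|\omega|)^{-p\nu}$. As $u\to0$, the functions $\hat k_{i,u}(\omega)=u^{-p\nu}\hat k_i(\omega/u)$ converge to a limit $\hat k_{i,0}(\omega)$ for every $\omega\ne0$.

Matérn-$\nu$ kernels satisfy this for all $\nu>0$. The variance and the length scales may differ between predicates.

### C. Bayesian Optimization

The certificate of [1] evaluates the tree on the pessimistic ends of the intervals $\hat\mu_i\pm\beta^{1/2}\sigma_i$, with

$$\beta^{1/2}=\sum_iB_i+4\sigma\Big(1+L+\sum_iI_i\Big)^{1/2}.\tag{2}$$

For a negated leaf, the pessimistic end is the upper one.

## IV. Active Verification with Local Certificates

A false certificate must be wrong at one fixed counterexample. Each environment can therefore have its own test, with no union bound over $\mathbb W$. This is the intersection-union principle [14]. We combine it with mixture martingales [15], [16] and with local models, which [17] used for regret minimization.

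**Definition 1.** A *model* consists of positive semidefinite matrices $\mathbf C_{i,n}\in\mathbb R^{n\times n}$. Each is chosen before $y_n$ is seen and has $\mathbf C_{i,n-1}$ as its upper-left block. For $f\in\mathcal F$, with residuals $e_i=(y_{j,i}-f_i(x_j))_{j\le n}$, set

$$Z_n(f)=\sum_i\Big[\frac{e_i^\top\mathbf C_{i,n}(\mathbf I+\mathbf C_{i,n})^{-1}e_i}{2\sigma^2}-\frac12\ln\det(\mathbf I+\mathbf C_{i,n})\Big].$$

Attach to each $w$ countably many models, with fixed weights $\pi_r$ of sum at most one. The point $w$ is *cleared* once some model $r$ has $Z_n(f)\ge L+\ln(1/\pi_r)$ for all $f\in\mathcal F$ with $\mathcal T(f(w))\le0$.

Our algorithm uses models built from a bounded number of sample means. Its inputs are $\delta\le1/e$, a guess $\epsilon_0\in(0,1]$ of the margin, and integers $J,K\ge3$. For rounds $r=0,1,\dots$, put

$$h_r=2^{-\lfloor r/J\rfloor},\quad \theta=2^{p\nu/J},\quad \rho_r=LK^{-p\nu}\theta^r,\quad n_r=\lceil\rho_rh_r^d\rceil .$$

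Let $r(t)=\max\{0,\lceil(J/\nu)\log_2(1/t)\rceil\}$ and $N_0=J^2(2K^2+2)^d+K^d$. The weights and thresholds are

$$\pi_r=\frac1{3(1+|r-r(\epsilon_0)|)^2},\qquad \beta_r=\Big(1+\frac1J\Big)\Big(L+\ln\frac1{\pi_r}+\frac{qN_0}2\ln(1+J)\Big).$$

Distances in $\mathbb W$ are in the maximum norm. A *cell* of round $r$ is a closed dyadic cube of side $h_r$. It is *active* unless it lies in a cell cleared earlier. The *anchors* are the centers of the $K^d$ equal subcubes of $\mathbb W$.

**Algorithm 1.** In round $r$:

1. Run a batch of $n_r$ simulations at every cell center within distance $K^2h_r$ of an active cell. Run a further batch of $n_r$ at each anchor.
2. For each active cell $Q$, form its *window*. It consists of the current anchor batches and, for $r-J^2<j\le r$, the round-$j$ batches at centers within $K^2h_j$ of $Q$.
3. Writing $(x,n,\bar y)$ for the location, size and mean of a batch, compute
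$$\Delta_r(Q)^2=\inf\Big\{\sum_{\text{window}}\frac{n|\bar y-f(x)|_2^2}{2\sigma^2}:\ f\in\mathcal F,\ \min_Q\mathcal T(f)\le0\Big\}.\tag{3}$$
4. Clear $Q$ if $\Delta_r(Q)^2\ge\beta_r$. Certify when no active cell remains.

The ancestors of an active cell were active, so all batches of its window exist. There are at most $N_0$ of them.

### A. Theoretical Results

**Theorem 1 (Soundness).** *For any kernels and any sampling rule, a verifier that certifies only after every $w$ has been cleared is $\delta$-sound. In particular, Algorithm 1 is $\delta$-sound.*

**Corollary 1.** *Let each $w$ fit GPs to its own subset of the data, where each observation is selected before its value is seen. Let $I_j(w)$ be the information gains of that subset, and use the widths*

$$\beta_i^{1/2}(w)=B_i+\sigma\Big(\frac2\lambda\Big(L+\sum_jI_j(w)\Big)\Big)^{1/2}.$$

*If the pessimistic value of the tree at $w$ is positive, then $w$ is cleared.*

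Take all the data and $\lambda=1$, the normalization of [16] that underlies (2). These widths are then smaller than (2), so the main theorem of [1] follows.

To state the cost, define

$$D_i=\int\frac{\hat k_{i,0}}{1+\hat k_{i,0}}\frac{d\omega}{(2\pi)^d},\qquad \kappa_i(R)=\frac{(1-a)\,a^{d/(2\nu)}}{2\sigma^2D_i^{p/2}R^{d/\nu}},$$

$$\kappa_{\mathcal T}=\inf_{v:\ \mathcal T(v)\ge1}\ \min_{S\in\mathcal C}\sum_{(i,s)\in S}\kappa_i(B_i)(sv_i)_+^p .$$

**Theorem 2 (Exact worst-case cost).** *Under Assumption M, as $\epsilon\to0$ and $\delta\to0$ at any relative rate,*

$$n^*(\epsilon,\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{\kappa_{\mathcal T}\,\epsilon^{2+d/\nu}} .$$

*For small $\epsilon$, the same expression is correct up to constant factors, uniformly over $\delta\le1/e$. Suitably tuned, Algorithm 1 with $\epsilon_0=\epsilon$ attains the upper bounds under any noise satisfying (1).*

For an individual safe system, let $R_i=(B_i^2-\|\mu_i\|^2)^{1/2}$. This is the hypercircle radius of optimal recovery [18]. Define

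$$\Phi(w)=\min_{S\in\mathcal C}\sum_{(i,s)\in S}\kappa_i(R_i)\,(s\mu_i(w))_+^p,\qquad N(\mu)=\int_{\mathbb W}\frac{dw}{\Phi(w)}.\tag{4}$$

If no predicate is repeated, $\Phi$ is the parse tree with transformed leaves and with every $\max$ replaced by a sum.

The error term uses a version of $\varphi$ whose valleys have been widened. For $M\ge1$, let

$$\varphi_M(z)=\min_{w\in\mathbb W}\max\{\varphi(w),(|z-w|/M)^\nu\},\qquad H_M(\mu)=\int_{\mathbb W}\varphi_M^{-p}.$$

A system with margin $\epsilon\le1$ has $\epsilon^{-2}\le H_M\le\epsilon^{-p}$. The lower bound holds because $\varphi_M=\epsilon$ within distance $\epsilon^{1/\nu}$ of a minimizer.

**Theorem 3 (Cost of each system).** *Let Assumption M hold, let $\eta>0$, and let $\mathcal K$ be a norm-compact set of systems with $\|\mu_i\|<B_i$ for all $i$. There are $J,K,M,L_1,\epsilon_1$ such that the following hold for every $\mu\in\mathcal K$ with margin $\epsilon\in(0,\epsilon_1]$.*

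1. *If $L\ge L_1\ln\ln(1/\epsilon)$, then Algorithm 1 with $\epsilon_0=1$ has $\mathbb E\tau\le L\,(N(\mu)+\eta H_M(\mu))$.*
2. *Under Gaussian noise, for every $\delta\in(0,1)$, every $\delta$-sound verifier has $\mathbb E\tau\ge L\,(N(\mu)-\eta H_M(\mu))$.*

Hence $LN(\mu)$ is the exact asymptotic cost along any family in $\mathcal K$ for which $\limsup H_M/N$ is bounded independently of $M$, provided $L/\ln\ln(1/\epsilon)\to\infty$. The lower bound applies even to verifiers designed for $\mu$.

## V. Evaluation

We evaluate the formulas in three cases. No numerical experiments are reported.

### A. Matérn Kernels

For the isotropic kernel with unit variance and length scale $\ell$, we have $\hat k_0=A_0|\omega|_2^{-p\nu}$, where

$$A_0=2^d\pi^{d/2}\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)}\Big(\frac{2\nu}{\ell^2}\Big)^\nu,\qquad D=\frac{\pi^{d/2}A_0^a}{(2\pi)^d\,\Gamma(1+d/2)}\cdot\frac{\pi a}{\sin\pi a}.$$

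For one predicate with kernel $e^{-|w-w'|/\ell}$ on $[0,1]$, Theorem 2 gives

$$n^*(\epsilon,\delta)\sim\frac{4\sigma^2B^2\ln(1/\delta)}{\ell\,\epsilon^4}.$$

### B. Conjunction and Disjunction

Suppose that $q$ predicates share a kernel and a norm bound, and that all equal the constant $\epsilon$. By (4), their conjunction asymptotically costs the same as one predicate. Their disjunction costs $q$ times less. The two specifications have the same function $\varphi$, so the cost cannot be read off from $\varphi$ alone.

### C. An Isolated Worst Environment

Let $\varphi=\mu_1=\epsilon+f$, where $\|f\|<B_1$ and $f(w)\asymp|w-w^*|^\alpha$ with $\alpha>\nu$. Then $N\asymp\epsilon^{-p+d/\alpha}$.

With $x=\max\{\epsilon^{1/\alpha},|z-w^*|\}$, we have $\varphi_M(z)\ge c\min\{x^\alpha,(x/M)^\nu\}$. Thus $H_M\le CN+C_M$, with $C$ independent of $M$, and Theorem 3 is exact. This covers quadratic minima for the Matérn-3/2 kernel.

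## VI. Conclusion

We gave a local certificate for arbitrary kernels and determined the leading term of the verification cost for Matérn-type kernels. The cost results are asymptotic, for a fixed specification. They count simulations rather than computation, and the tuning constants come from compactness arguments. The exact constant at fixed $\delta$ remains open. So does the instance-wise constant for narrow valleys, such as a quadratic minimum with $\nu>2$, where $H_M$ dominates $N$.

## References

[1] S. Ghosh, F. Berkenkamp, G. Ranade, S. Qadeer, A. Kapoor, "Verifying controllers against adversarial examples with Bayesian optimization," ICRA, 2018.

[2] W. Xu, Y. Jiang, B. Svetozarevic, C. Jones, "Bayesian optimization of expensive nested grey-box functions," arXiv:2306.05150.

[3] H. Hu, D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772.

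[4] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu, "Optimal order simple regret for Gaussian process bandits," NeurIPS, 2021.

[5] Z. Li, J. Scarlett, "Gaussian process bandit optimization with few batches," AISTATS, 2022.

[6] X. Cai, J. Scarlett, "On lower bounds for standard and robust Gaussian process bandit optimization," ICML, 2021.

[7] C. Ma, J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082.

[8] E. Kaufmann, W. Koolen, A. Garivier, "Sequential test for the lowest mean: From Thompson to Murphy sampling," NeurIPS, 2018.

[9] S. Nameki, A. Nakamura, J. Komiyama, K. Tabata, "An efficient algorithm for thresholding Monte Carlo tree search," arXiv:2601.22600.

[10] D. Donoho, "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," Probab. Theory Relat. Fields, 1994.

[11] O. Lepski, A. Tsybakov, "Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point," Probab. Theory Relat. Fields, 2000.

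[12] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986.

[13] F. Bachoc, T. Cesari, S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," NeurIPS, 2021.

[14] R. Berger, "Multiparameter hypothesis testing and acceptance sampling," Technometrics, 1982.

[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[16] S. R. Chowdhury, A. Gopalan, "On kernelized multi-armed bandits," ICML, 2017.

[17] D. Janz, D. Burt, J. González, "Bandit optimisation of functions in the Matérn kernel RKHS," AISTATS, 2020.

[18] M. Golomb, H. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, 1959.

[19] Yu. Brudnyi, M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," Math. USSR Izvestija, 1973.

## Appendix: Proofs

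### A. Soundness

**Lemma 1.** *For every model and every $x$, $\Pr(\exists n:Z_n(\mu)\ge x)\le e^{-x}$.*

*Proof.* Gaussian integration over independent vectors $g_i\sim\mathcal N(0,\mathbf C_{i,n})$ gives

$$e^{Z_n(\mu)}=\mathbb E_g\exp\sum_i\sum_{j\le n}\big(g_{i,j}\xi_{j,i}/\sigma-g_{i,j}^2/2\big).$$

By (1), the factor with $j=n$ has conditional mean at most one. The first $n-1$ coordinates of $g_i$ have covariance $\mathbf C_{i,n-1}$. Thus $e^{Z_n(\mu)}$ is a nonnegative supermartingale starting at one, and Ville's inequality applies. ∎

*Proof of Theorem 1.* Fix $w^*$ with $\varphi(w^*)\le0$. Clearing $w^*$ requires $Z_n(\mu)\ge L+\ln(1/\pi_r)$ in one of its models. By Lemma 1, this has probability at most $\sum_r\pi_r\delta\le\delta$.

For Algorithm 1, choose nested cells $Q_r\ni w$. Let model $r$ have a block $(J/n)\mathbf 1\mathbf 1^\top$ for each batch of size $n$ in the window of $Q_r$, and zeros elsewhere. If $Q_r$ is active, then at the end of round $r$,

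$$Z(f)\ge\frac J{J+1}\sum_{\text{window}}\frac{n|\bar y-f(x)|_2^2}{2\sigma^2}-\frac{qN_0}2\ln(1+J).$$

So clearing $Q_r$ clears $w$. The algorithm certifies only after some $Q_r$ is cleared, and its weights satisfy $\sum_r\pi_r\le1$. ∎

*Proof of Corollary 1.* Use one model, equal to $\mathbf K_i/\lambda$ on the selected data and zero elsewhere. Let $E$ be the evaluation operator at the selected points, and let $V=E^*E+\lambda$. Then $\hat\mu_i-f_i=V^{-1}(E^*e_i-\lambda f_i)$ and $\sigma_i(w)^2=\lambda\|k_i(w,\cdot)\|_{V^{-1}}^2$. Cauchy–Schwarz gives

$$|\hat\mu_i(w)-f_i(w)|\le\sigma_i(w)\Big[B_i+\big(e_i^\top\mathbf K_i(\mathbf K_i+\lambda\mathbf I)^{-1}e_i/\lambda\big)^{1/2}\Big].$$

If $Z_n(f)<L$, the bracket is at most $\beta_i^{1/2}(w)$ for every $i$. Hence $\mathcal T(f(w))>0$. ∎

### B. Local Structure of the Predicates

Assumption M is now in force. We identify RKHS functions with their minimum-norm extensions to $\mathbb R^d$. Fix $\chi\in C_c^\infty$ equal to one on $\mathbb W$, and put $m=\lceil\nu+d/2\rceil$. Constants $C,c>0$ may depend on the kernels, $B_i$, $\sigma$, $\mathcal T$ and $\mathcal K$.

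If $b(w+uz)=u^\nu F(z)$ with $0<u\le1$, a change of variables gives

$$\|b\|^2=\int\frac{|\hat F|^2}{\hat k_{i,u}}\frac{d\omega}{(2\pi)^d},\qquad c(1+|\omega|)^{-p\nu}\le\hat k_{i,u}\le C|\omega|^{-p\nu}.\tag{5}$$

The next lemma is a standard fact of Bramble–Hilbert type.

**Lemma 2.** *Let $\|b\|\le1$ and let $F$ be as in (5). The following hold uniformly in $b,w,u$, with polynomials of degree at most $m$.*

*(a) For any lattice tiling by unit cubes, there are polynomials $P_Q$ with $\sum_Q\sup_Q|F-P_Q|^2\le C$.*

*(b) There is a polynomial $P$ with $|F-P|(z)\le C(1+|z|)^{m+1}$, and the functions $F-P$ are equicontinuous on bounded sets.*

*Proof.* Let $H$ be the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Split $F=F_0+F_1$ into frequencies $|\omega|\le1$ and $|\omega|>1$. By (5), $F_1$ and all derivatives of $F_0$ of order $m+1$ are bounded in $H$. They are therefore uniformly bounded and equicontinuous. Taylor expansion of $F_0$ at the origin gives (b).

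The reproducing kernel of $H$ decays exponentially. Its Gram matrix at one point per cube thus has bounded row sums, and hence bounded operator norm. So $\sum_Q\sup_Q|f|^2\le C\|f\|_H^2$ for all $f\in H$. Apply this to $F_1$ and to those derivatives, and expand $F_0$ in each cube, to get (a). ∎

Suppose that $w$ lies in a cube in $\mathbb W$ made of $(m+1)^d$ cells of side $h$. A polynomial of degree at most $m$ is determined by its values at their centers. Part (a) therefore gives

$$|b(w)|\le C\max_{\text{centers}}|b|+Ch^\nu\|b\|.\tag{6}$$

For a safe system and $\zeta\le1/2$, call $z$ *$\zeta$-regular* if $\varphi(z)\le\zeta$, the ball of radius $\varphi(z)^{1/\nu}/\zeta$ around $z$ lies in $\mathbb W$, and on that ball

$$|\mu_i(x)-\mu_i(z)|\le\zeta\max\{\varphi(z),|\mu_i(z)|\}\quad\text{for all }i.\tag{7}$$

On this ball $\varphi\ge(1-\zeta)\varphi(z)$. Hence $\varphi(z)/2\le\varphi_1(z)\le\varphi(z)$.

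**Lemma 3.** *For all $\zeta,\eta$ there are $M,\epsilon_1$ such that every $\mu\in\mathcal F$ with margin in $(0,\epsilon_1]$ satisfies*

$$\int_{\text{not }\zeta\text{-regular}}\varphi_1^{-p}\le\eta H_M(\mu).$$

*Proof.* For $t$ a power of two, let $U_t=\{\varphi_1\le t\}$ and $U_t'=\{\varphi_M\le t\}$. These are the points within distance $t^{1/\nu}$ and $Mt^{1/\nu}$ of $\{\varphi\le t\}$. A geometric sum gives $\sum_tt^{-p}\operatorname{vol}U_t'\le CH_M$.

Put $\varrho=(2t)^{1/\nu}/\zeta$. Call $z$ *flat* if its $\varrho$-ball lies in $\mathbb W$ and, on that ball, $|\mu_i(x)-\mu_i(z)|\le(\zeta/2)\max\{t,|\mu_i(z)|\}$ for all $i$.

Suppose that $z$ is flat and $t/2<\varphi_1(z)\le t\le\zeta/2$. If $\varphi(z)>2t$, each clause would have a literal exceeding $t$ throughout the ball, contradicting $z\in U_t$. Thus $t/2<\varphi(z)\le2t$, and $z$ is $\zeta$-regular.

To bound the non-flat points, take a large $Y$. For small $t$, tile $\mathbb W$ by dyadic cubes of side between $Y\varrho$ and $2Y\varrho$. By Lemma 2(a), on all but $C(Y,\zeta)$ cubes each $\mu_i$ is within $\zeta t/10$ of a polynomial $P_i$.

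In a non-exceptional cube $Q$, discard the points within $\varrho$ of the boundary, and those where $|P_i|<Y^{-1/2}\sup_Q|P_i|$ for some $i$. The Remez inequality [19] states that

$$\sup_Q|P|\le(4d\operatorname{vol}Q/\operatorname{vol}E)^m\sup_E|P|$$

for measurable $E\subset Q$ of positive volume. So the discarded fraction is at most $CY^{-1/(2m)}$. At a remaining point $z$, the polynomial $P_i$ varies over the $\varrho$-ball by at most $CY^{-1}\sup_Q|P_i|\le CY^{-1/2}|P_i(z)|$. For large $Y$, such a point is flat.

For large $M$, all cubes meeting $U_t$ lie in $U_t'$. The exceptional cubes have total volume at most $C(Y,\zeta)t^{d/\nu}$. If $U_t\neq\emptyset$ and $t$ is small, then $\operatorname{vol}U_t'\ge M^dt^{d/\nu}$.

Given $\eta'>0$, we can therefore choose $Y$, then $M$, then a power of two $t_1$, so that for $t\le t_1$ the non-flat part of $U_t$ has volume at most $\eta'\operatorname{vol}U_t'$. The integral is then at most $C\eta'H_M+t_1^{-p}$. Since $H_M\ge\epsilon_1^{-2}$, the claim follows. ∎

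We next solve the extremal problem behind $\kappa_i$. Its continuous form is a classical optimal recovery calculation, as in [10], [11].

Drop the index $i$. Define $G$ by $\hat G=\hat k_0/(1+\hat k_0)$, and let $[F]^2=(2\pi)^{-d}\int|\hat F|^2/\hat k_0$. Since $\hat k_0$ is homogeneous of degree $-p\nu$, the volume of $\{\hat k_0>x\}$ is proportional to $x^{-a}$. Moreover,

$$\int_0^\infty\frac{2x^{1-a}}{(1+x)^3}dx=(1-a)\int_0^\infty\frac{x^{-a}}{(1+x)^2}dx .$$

Integration over level sets, together with $\hat G^2/\hat k_0=\hat G-\hat G^2$, gives

$$G(0)=D,\quad\|G\|_2^2=(1-a)D,\quad[G]^2=\int(1-\hat G)^2\hat k_0\frac{d\omega}{(2\pi)^d}=aD.\tag{8}$$

**Lemma 4.** *Fix $\zeta',\Theta,R_0>0$. There is $K_0$ with the following property. Let $K\ge K_0$, $u=Kh\le1/K_0$, $R\in[R_0,B]$ and $0\le v\le\Theta u^\nu$. If $\|b\|\le R+1/K_0$ and $b(w)\ge v$, then for every translate $X$ of $h\mathbb Z^d$,*

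$$\frac{h^d}{2\sigma^2}\sum_{x\in X,\ |x-w|\le K^2h}b(x)^2\ \ge\ \kappa(R)v^p-\zeta'u^{p\nu}.$$

*Proof.* Suppose not, and take a counterexample for each $K_0=n$. Scale $b_n$ down so that $b_n(w_n)=v_n$, and define $F_n$ as in (5). Along a subsequence, $R_n\to R$ and $F_n(0)\to v>0$. On a grid of spacing $1/K_n$,

$$K_n^{-d}\sum_{|z|\le K_n}F_n(z)^2\le2\sigma^2(\kappa(R)v^p-\zeta')+o(1).$$

The polynomials $P_n$ from Lemma 2(b) thus have bounded discrete $L^2$ norms on $[-1,1]^d$, and hence bounded coefficients. By Arzelà–Ascoli, a subsequence of $F_n$ converges locally uniformly to some $F$, with $|F_n(z)|\le C(1+|z|)^{m+1}$. Riemann sums on each fixed cube give

$$F(0)=v,\qquad\|F\|_2^2\le2\sigma^2(\kappa(R)v^p-\zeta').\tag{9}$$

Let $\Psi$ be a real, even Schwartz function with $\hat\Psi=1$ near zero. By (5) and Cauchy–Schwarz,

$$\Big|F_n(0)-\int\Psi F_n\Big|\le\|b_n\|\Big(\int|1-\hat\Psi|^2\hat k_{u_n}\frac{d\omega}{(2\pi)^d}\Big)^{1/2}.$$

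Dominated convergence on both sides yields

$$v\le\|\Psi\|_2\|F\|_2+R\Big(\int|1-\hat\Psi|^2\hat k_0\frac{d\omega}{(2\pi)^d}\Big)^{1/2}.$$

For any $l>0$, such functions $\hat\Psi$ approximate $\hat G(l\,\cdot)$ in $L^2((1+\hat k_0)d\omega)$. Indeed, one can replace it by one near zero, cut it off at infinity, and smooth in between. By (8),

$$v\le l^{-d/2}\sqrt{(1-a)D}\,\|F\|_2+Rl^\nu\sqrt{aD}.$$

Choose $l^\nu=(v/R)\sqrt{a/D}$. The last term equals $av$, so $\|F\|_2^2\ge(1-a)v^2l^d/D=2\sigma^2\kappa(R)v^p$. This contradicts (9). ∎

**Lemma 5.** *Fix $\eta>0$. For all large $K$, if $\mu\in\mathcal K$, $f\in\mathcal F$ and $|f_i-\mu_i|\le1/K$ at the anchors, then $\|f_i-\mu_i\|\le R_i+\eta$.*

*Proof.* Otherwise take counterexamples with $K\to\infty$ along which $\mu$ converges in norm. By equicontinuity, $f_i-\mu_i\to0$ uniformly on $\mathbb W$. Being bounded in norm, it also tends to zero weakly. Therefore

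$$\|f_i-\mu_i\|^2=\|f_i\|^2-\|\mu_i\|^2-2\langle f_i-\mu_i,\mu_i\rangle\le R_i^2+o(1),$$

a contradiction. ∎

### C. Convergence Proof

We treat two cases together. In the *ball case*, $\mu$ is any safe system in $\mathcal F$, and $\Phi$ is computed with $R_i=B_i$. In the *compact case*, $\mu\in\mathcal K$ is safe and $\Phi$ is as in (4). Write $\kappa_i=\kappa_i(R_i)$. In both cases the radii are at least some $R_0>0$, so $c\varphi^p\le\Phi\le C\varphi^p$.

In the rest of this subsection, constants may also depend on $J$ and $K$, and $K^2\ge m+1$. With $u_r=Kh_r$,

$$L\le\rho_ru_r^{p\nu}\le2^{p\nu}L,\qquad\rho_r\le n_rh_r^{-d}\le\rho_r+h_r^{-d}\le C\rho_r.\tag{10}$$

Define the expected sampling density

$$A(z)=\sum_rn_rh_r^{-d}\Pr(\text{round }r\text{ runs a non-anchor batch in the cell containing }z).$$

Once $h_r\le K^{-2}$, each executed round has at least $K^{2d}$ non-anchor batches, against $K^d$ anchor batches. Hence

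$$\mathbb E\tau\le(1+K^{-d})\int_{\mathbb W}A+CL.\tag{11}$$

**Lemma 6.** *Put $t=\varphi_1(z)$ and $g=\ln(2+|\ln(t/\epsilon_0)|)$.*

*(a) Always, $A(z)\le CL(1+g/L)^{p/2}t^{-p}$.*

*(b) Given $\eta>0$, one can choose $J$, then any large $K$, then any small $\zeta$, so that $A(z)\le(1+\eta)L/\Phi(z)$ whenever $z$ is $\zeta$-regular and $1+g\le\zeta L$.*

*Proof.* Call a round-$r$ cell *nearby* if it is within $(K^2+1)h_r$ of $z$. Let $\Pi_r$ be the probability that some nearby cell is active and is not cleared in round $r$. In any later round, the cell containing $z$ is sampled with probability at most $\Pi_r$.

Let $\Delta_r^\circ$ be the minimum of $\Delta_r(Q)$ over nearby cells, with each $\bar y$ in (3) replaced by $\mu(x)$. For an active nearby cell, put

$$\Xi^2=\sum_{\text{window}}n|\bar y-\mu(x)|_2^2/(2\sigma^2).$$

The triangle inequality gives $\Delta_r(Q)\ge\Delta_r^\circ-\Xi$. Lemma 1, with blocks $\mathbf 1\mathbf 1^\top/n$, gives $\Pr(Q\text{ active},\ \Xi\ge x)\le2^{qN_0/2}e^{-x^2/2}$. There are boundedly many nearby cells, so

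$$\Pi_r\le C\exp\big(-\tfrac12(\Delta_r^\circ-\sqrt{\beta_r})_+^2\big).\tag{12}$$

*Part (a).* Write $r=r(t)+j$ and $X_j=2^{2\nu j/J}$. Then $h_r^{2\nu}\asymp t^2/X_j$ and $\rho_r\asymp Lt^{-p}X_j^{p/2}$.

For $j$ above a constant, all points of nearby cells are at distance less than $t^{1/\nu}$ from $z$. They therefore have $\varphi\ge t$. If $\mathcal T(f(w))\le0$ at such a point, then $|\mu_i(w)-f_i(w)|\ge t$ for some $i$. Enlarging the constant, (6) gives a round-$r$ center in the window where $|\mu_i-f_i|\ge ct$. Thus $(\Delta_r^\circ)^2\ge cn_rt^2\ge cLX_j$.

Also $\beta_r\le C(L+g+\ln(1+j))$. By (12), there is a constant $C_1$ such that

$$\Pi_{r(t)+j}\le Ce^{-cLX_j}\qquad\text{whenever }X_j\ge C_1(1+g/L).\tag{13}$$

Bound the earlier probabilities by one and sum over rounds, using (10). This proves (a).

*Part (b).* Here $o(1)$ refers to $\zeta\to0$ with $J,K$ fixed, and is uniform in everything else. Note that $L\ge1/\zeta$ and $\varphi(z)\le\zeta$.

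*Step 1: reduction to one round.* Let $\bar\rho_r=\sum_{r-J^2<j\le r}\rho_j$, and let $r$ be the first round with

$$\bar\rho_r\Phi(z)\ge(1+3/J)L.$$

Then $r\to\infty$, $|r-r(t)|\le C$, and $\bar\rho_r\Phi(z)\le\theta(1+3/J)L$. By (10), the rounds up to $r$ contribute at most

$$(1+o(1))\frac{\theta(1+3/J)}{1-\theta^{-J^2}}\cdot\frac L{\Phi(z)}$$

to $A(z)$. Choose $J$ so that the first fraction is below $1+\eta/2$.

By (13), the later rounds contribute at most $CLt^{-p}(\Pi_r+o(1))$. Since $\beta_r=(1+1/J+o(1))L$, it suffices by (12) to prove

$$(\Delta_r^\circ)^2\ge(1+2/J)L.\tag{14}$$

*Step 2: choice of $K$.* By (10), $\Phi(z)\le2^{p\nu+1}u_r^{p\nu}$. Set $\Theta^p=2^{p\nu+1}/\min_i\kappa_i(B_i)$. Then $\varphi(z)$ and all $(\Phi(z)/\kappa_i)^{1/p}$ are at most $\Theta u_r^\nu$.

Take $K_0$ from Lemma 4, valid for all predicates, with $\zeta'=1/(2^{p\nu+1}qJ^3)$. Take $K\ge K_0$. In the compact case, take $K$ also large enough for Lemma 5 with accuracy $1/(2K_0)$.

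*Step 3: an unsafe alternative contains bumps.* Suppose that (14) fails. Then some $f\in\mathcal F$, unsafe at a point $w$ of a nearby cell, has noiseless window sum below $(1+2/J)L$. Since $n_r/L\to\infty$, we have $f-\mu=o(1)$ at the anchors. In the compact case, Lemma 5 gives $\|f_i-\mu_i\|\le R_i+1/(2K_0)$.

Choose a clause $S$ with $sf_i(w)\le0$ for all $(i,s)\in S$. For each of its literals with $s\mu_i(z)>0$, put

$$v_i=\min\{s\mu_i(z),(\Phi(z)/\kappa_i)^{1/p}\}.$$

These literals involve distinct predicates, and $\sum_i\kappa_iv_i^p\ge\Phi(z)$.

Let $\tilde\mu_i=\mu_i(z)\chi$ in the ball case, and $\tilde\mu_i=\mu_i+(\mu_i(z)-\mu_i(w))\chi$ in the compact case. Define

$$b_i=\frac{v_i}{\mu_i(z)}(\tilde\mu_i-f_i).$$

The prefactor has sign $s$ and modulus at most one. Hence $b_i(w)\ge v_i$.

For small $\zeta$, the ball in (7) contains all points within $K^2h_j$ of $w$, for $r-J^2<j\le r$. In both cases $\|b_i\|\le R_i+1/K_0$, and on that ball

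$$|b_i|\le|\mu_i-f_i|+\zeta\Theta u_r^\nu .$$

*Step 4: summing the evidence.* Apply Lemma 4 to $b_i$ on the grid of each round $j$ of the window. Here $u_r\le u_j\le2^Ju_r\to0$. The triangle inequality in $\ell^2$ gives

$$\frac{h_j^d}{2\sigma^2}\sum_{|x-w|\le K^2h_j}(\mu_i-f_i)(x)^2\ge\kappa_iv_i^p-(\zeta'+o(1))u_j^{p\nu}.$$

Multiply by $\rho_j$ and sum over $i$ and $j$. By (10), the window sum is at least

$$\bar\rho_r\Phi(z)-qJ^22^{p\nu}(\zeta'+o(1))L\ \ge\ \Big(1+\frac5{2J}-o(1)\Big)L .$$

This contradicts the choice of $f$ and proves (14). ∎

### D. Lower Bound

We use the standard change of measure and average over the location of the alternative, as [12] does for Lipschitz functions.

**Lemma 7.** *Let the noise be Gaussian and let $\eta\in(0,1)$. For all small $\zeta$, all $\delta\in(0,1)$ and all safe $\mu\in\mathcal K$, every $\delta$-sound verifier has*

$$\mathbb E\tau\ge(1-\eta)L\int_{\zeta\text{-regular}}\frac{dz}{\Phi(z)} .$$

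*Proof.* Assume $\mathbb E\tau<\infty$, and let $\Lambda(E)$ be the expected number of simulations in $E$. For unsafe $f\in\mathcal F$, let $\mathcal L$ be the log-likelihood ratio of $\mu$ against $f$ at time $\tau$. By Jensen's inequality,

$$\delta\ge\Pr\nolimits_f(\tau<\infty)=\mathbb E_\mu e^{-\mathcal L}\ge e^{-\mathbb E_\mu\mathcal L}.$$

Optional stopping evaluates $\mathbb E_\mu\mathcal L$ and gives

$$\int\frac{|\mu-f|_2^2}{2\sigma^2}\,d\Lambda\ge L.\tag{15}$$

*The bump.* By (8), the function $G(\cdot/l)/D$ with $l^{2\nu}=a/D$ equals one at zero, has seminorm one, and has squared $L^2$ norm $2\sigma^2\kappa_i(1)$. Enlarge $l$ slightly and approximate in $H^{\nu+d/2}$. This gives $\psi_i\in C_c^\infty$ with

$$\psi_i(0)=1,\qquad[\psi_i]<1,\qquad\|\psi_i\|_2^2\le(1+\eta/2)\,2\sigma^2\kappa_i(1).$$

*The alternatives.* Below, $o(1)$ refers to $\zeta\to0$ and is uniform. For regular $z$, choose a dyadic cube $Q\ni z$ with side in $(\varphi(z)^{1/\nu}/(2\zeta),\ \varphi(z)^{1/\nu}/\zeta]$. Let $S$ attain the minimum in $\Phi(z)$, and put

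$$v_i=(1+\zeta)\max_{s:\,(i,s)\in S}(s\mu_i(z))_++\zeta\varphi(z),$$

where an empty maximum is zero. By (7), $s\mu_i\le v_i$ on $Q$ for each $(i,s)\in S$. The triangle inequality in weighted $\ell^p$, with (7) and $\Phi\asymp\varphi^p$, gives

$$\sum_i\kappa_iv_i^p\le(1+o(1))\Phi(z),\qquad\Phi\ge(1-o(1))\Phi(z)\ \text{ on }Q.\tag{16}$$

In particular, $v_i\le C\varphi(z)$.

For $w\in Q$, let $\alpha_i=\mu_i(w)$ if some literal $(i,s)\in S$ is positive at $w$, and let $\alpha_i=0$ otherwise. Then $|\alpha_i|\le v_i$. Define

$$f_i^w=\mu_i-\alpha_i\,\psi_i\big((\cdot-w)/l_i\big),\qquad l_i=(v_i/R_i)^{1/\nu}.$$

All literals of $S$ are nonpositive for $f^w$ at $w$, so $f^w$ is unsafe.

*Admissibility.* By (5) and dominated convergence, the subtracted bump has norm at most $R_i([\psi_i]+o(1))$. The bumps tend to zero uniformly, hence weakly. Their inner products with $\mu_i$ therefore tend to zero uniformly over the compact set $\mathcal K$. Thus, for small $\zeta$,

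$$\|f_i^w\|^2\le\|\mu_i\|^2+R_i^2[\psi_i]^2+o(1)\le B_i^2 .$$

*Averaging.* For all but an $O(\zeta)$ fraction of $w\in Q$, the bumps are supported in the interior of $Q$. Integrate (15) over those $w$. By Fubini's theorem and (16),

$$(1-o(1))L\operatorname{vol}Q\le\Lambda(\operatorname{int}Q)\sum_i\frac{v_i^2l_i^d\|\psi_i\|_2^2}{2\sigma^2}\le\big(1+\tfrac\eta2+o(1)\big)\Lambda(\operatorname{int}Q)\,\Phi(z).$$

Using (16) again, $\Lambda(\operatorname{int}Q)\ge(1-\eta)L\int_Q1/\Phi$. The maximal cubes of this family have disjoint interiors and cover all regular points. Sum over them. ∎

### E. Proofs of the Cost Theorems

*Proof of Theorem 2.* For the upper bound, use the ball case with $\epsilon_0=\epsilon$. Fix $\eta$, and choose $J,K,\zeta$ by Lemma 6(b), with $K^{-d}\le\eta$. Let $\mu\in\mathcal F$ have $\varphi\ge\epsilon$. For a large constant $Y$, split $\int A$ into three parts.

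- On $\{\varphi_1>Y\epsilon\}$, Lemma 6(a) gives $A\le\eta L\epsilon^{-p}$. This uses $(1+\ln(2+\ln x))^{p/2}x^{-p}\to0$ as $x\to\infty$.
- On $\{\varphi_1\le Y\epsilon\}$, $g$ is bounded, so $1+g\le\zeta L$ for small $\delta$. By homogeneity, $\Phi\ge\kappa_{\mathcal T}\epsilon^p$. At regular points of this set, Lemma 6(b) gives $A\le(1+\eta)L/(\kappa_{\mathcal T}\epsilon^p)$.
- If that set is nonempty, the margin is at most $Y\epsilon$. For small $\epsilon$, Lemmas 6(a) and 3 bound the contribution of its irregular points by $\eta LH_M\le\eta L\epsilon^{-p}$.

The conditions on $\epsilon$ and on $\delta$ are separate. Hence (11) gives $\limsup n^*\kappa_{\mathcal T}\epsilon^p/L\le1$ in the joint limit. Lemma 6(a) and (11) alone give $n^*\le CL\epsilon^{-p}$ for all $\delta\le1/e$.

For the lower bound, choose $v$ that nearly attains $\kappa_{\mathcal T}$, and take the constant system $\mu=\epsilon v$. For a small $t_0$, the set $\mathcal K=\{tv:0\le t\le t_0\}$ is compact and has all norms below the $B_i$. As $\epsilon\to0$, we have $R_i\to B_i$, and all points outside a vanishing boundary layer are $\zeta$-regular. Lemma 7 gives $\liminf n^*\kappa_{\mathcal T}\epsilon^p/L\ge1$, uniformly in $\delta$. ∎

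*Proof of Theorem 3.* Use the compact case. Choose $J,K,\zeta$ by Lemmas 6(b) and 7 with accuracy $\eta'$, and with $K^{-d}\le\eta'$. Since $\epsilon\le\varphi_1\le C$ and $\epsilon_0=1$, we have $1+g\le C\ln\ln(1/\epsilon)$ for small $\epsilon$. Under the hypothesis of item 1, this is at most $\zeta L$ when $L_1$ is large.

Let $E$ be the integral of $\varphi_1^{-p}$ over the irregular points. For Algorithm 1, Lemma 6 and (11) give

$$\mathbb E\tau/L\le(1+\eta')^2N+CE+C .$$

For any $\delta$-sound verifier, Lemma 7 and $1/\Phi\le C\varphi_1^{-p}$ give

$$\mathbb E\tau/L\ge(1-\eta')N-CE .$$

We have $N\le C'H_M$, with $C'$ independent of $J,K,M$. Choose $\eta'$ small in terms of $\eta$ and $C'$. Then choose $M$ and $\epsilon_1$, using Lemma 3 and $H_M\ge\epsilon^{-2}$, so that $CE+C\le\eta H_M/2$. Both claims follow. ∎
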